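# Fast Rates under Unknown Asymmetric Label Noise Require Superlinearly Many Distance Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification in a metric space when labels are flipped with unknown class-dependent probabilities. Reeve and Kabán showed that a robust kNN rule attains the noise-free rate, up to a logarithm, under measure-smoothness with exponent $\lambda$ and a margin condition with exponent $\alpha$. We show that their guarantee is out of reach of every method that evaluates a near-linear number of distances. With $n$ examples and $T$ adaptively chosen distance evaluations between them, and for $\alpha\lambda\le1$, the minimax excess risk is, up to constants,
$$\max\Big\{(\log n/n)^{\frac{\lambda}{2\lambda+1}},\;T^{-\frac{\lambda}{2\lambda+2}}\Big\}^{1+\alpha}.$$
Their rate therefore needs order $(n/\log n)^{1+1/(2\lambda+1)}$ such evaluations, whereas none are needed when the noise probabilities are known. We also determine how the trade-off depends on the mass of points whose class is nearly certain. For $\lambda\le1$, the lower bound in $T$ persists on spaces that embed in the real line with distortion arbitrarily close to one, although it fails on the line itself.

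## 1. Introduction

Training labels are often wrong, and errors are often more frequent in one class than in the other. Such noise moves the threshold at which the observed class probability should be cut. If the flip probabilities are unknown, the learner must find this threshold from the data. Under the usual identifiability conditions it is the midpoint of the range of the corrupted regression function (Menon et al., 2015; Blanchard et al., 2016).

The Robust kNN classifier of Gao et al. (2018) estimates this range by running kNN regression at every training point. Reeve and Kabán (2019a) proved that its excess risk is $O\big((\log n/n)^{\lambda(1+\alpha)/(2\lambda+1)}\big)$ in general metric spaces. Up to the logarithm, this is the optimal rate for clean labels. For a related model, Reeve and Kabán (2019b) gave upper and lower bounds that match up to logarithms. Thus the exponent of $n$ is understood.

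There is nevertheless a marked difference between the clean and noisy procedures. Ordinary kNN needs no training, and it measures $n$ distances to make a prediction. A direct implementation of Robust kNN first measures all $\binom n2$ distances within the sample, in order to learn one number. It is natural to hope that subsampling or adaptive search could bring this down to about $n$.

We prove that this is impossible, and we find how much can be saved. Our contributions are as follows.

- We determine, up to constants, the minimax risk as a joint function of the sample size and the number of distance evaluations, both for classification and for estimating the noise probabilities (Theorem 4.4). With $n$ evaluations the best excess risk is $n^{-\lambda(1+\alpha)/(2\lambda+2)}$, polynomially worse than with known noise.
- We do so along a scale of identifiability conditions, indexed by $\kappa\in(0,1/\lambda]$, whose weakest member is the setting of Reeve and Kabán (2019a). A superlinear cost and a logarithmic loss occur for every $\kappa>0$. Both disappear at $\kappa=0$ (Theorem 5.1).
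- We show that low metric dimension does not remove the cost (Theorem 5.2).

To our knowledge, these are the first bounds on distance evaluations that separate known from unknown label noise.

## 2. Problem Setup

Let $(\mathcal X,\rho)$ be a separable metric space, with open balls $B_r(x)$. A pair $(X,Y)\in\mathcal X\times\{0,1\}$ has marginal $\mu$ and regression function $\eta(x)=\mathbb P[Y=1\mid X=x]$. The Bayes classifier is $\phi_*=\mathbf 1\{\eta\ge1/2\}$, and the excess risk of a classifier $\phi$ is
$$\mathcal E(\phi)=\int|2\eta-1|\,\mathbf 1\{\phi\ne\phi_*\}\,d\mu .$$
The observed label $\tilde Y$ is obtained by flipping $Y$ with probability $p_Y$. Write $\gamma=1-p_0-p_1$ and $\theta=(1+p_0-p_1)/2$. The corrupted regression function $f(x)=\mathbb P[\tilde Y=1\mid X=x]$ satisfies
$$f=p_0+\gamma\eta,\qquad \eta-\tfrac12=(f-\theta)/\gamma. \tag{1}$$
The data are $n\ge2$ independent copies $(X_i,\tilde Y_i)$ of $(X,\tilde Y)$.

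As in nearest neighbour methods, the features are accessed only through the metric. For $T\ge1$, a **$T$-learner** is given all the observed labels and all the distances $\rho(x,X_i)$ from the test point $x$. It may request at most $T$ distances $\rho(X_i,X_j)$, and it then outputs $\hat\phi(x)$. Requests may be randomised, adaptive and dependent on $x$. All other computation is free. A **$T$-estimator** of $(p_0,p_1)$ is defined in the same way, without a test point.

Making test distances free strengthens our lower bounds. The learners we construct use at most $\min\{n,T\}$ of them, so charging for them would change only constants.

## 3. Approach – roadmap

By (1), it suffices to estimate $f(x)$ and $\theta$. The first task is local to the test point. The second requires the extrema of $f$, which may lie anywhere.

At accuracy $\epsilon$, smoothness lets us think of $m\approx\epsilon^{-1/\lambda}$ regions of equal mass, on each of which $f$ is constant. To rule out a higher value in one region takes about $\epsilon^{-2}$ labels from it. To find one sample point in that region takes about $m$ evaluations. This suggests a total of $m^2\epsilon^{-2}$.

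For the upper bound we must reach this total without paying for a union bound over regions. For the lower bound we must control adaptive strategies, which learn something even from finding that two points lie in different regions. Such answers make the locations of the sample points dependent. We treat their conditional law as a random graph colouring and show that it is stable under perturbation.

### 3.1 Main Assumptions and Relation to Previous Work

The first two assumptions concern identifiability.

**Assumption 1 (Noise level).** We have $\gamma\ge\gamma_0$, where $\gamma_0>0$.

**Assumption 2 (Anchor mass).** For some $\kappa\ge0$ and $c_0>0$, and all $t\in(0,1]$,
$$\min\{\mu(\eta\le t),\ \mu(\eta\ge1-t)\}\ge c_0t^\kappa .$$

The other two give fast rates for clean labels (Audibert and Tsybakov, 2007; Chaudhuri and Dasgupta, 2014).

**Assumption 3 (Measure-smoothness).** For some $\lambda,\omega>0$ and all $x,y\in\mathcal X$,
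$$|\eta(x)-\eta(y)|\le\omega\,\mu\big(B_{\rho(x,y)}(x)\big)^\lambda .$$

**Assumption 4 (Margin).** For some $\alpha\ge0$ and $C_\alpha\ge1$, and all $t>0$, we have $\mu(0<|\eta-1/2|<t)\le C_\alpha t^\alpha$.

Let $\mathcal P_\kappa$ be the class of all $(\mathcal X,\rho,\mu,\eta,p_0,p_1)$ satisfying these assumptions with given parameters, which the learner may know.

In place of Assumption 2, Reeve and Kabán (2019a) use the *range assumption*, that $\eta$ has infimum $0$ and supremum $1$ on the support of $\mu$. Assumption 2 implies it, and Lemma 3.1 gives a converse. Consequently, **their class is exactly $\mathcal P_{1/\lambda}$ with $c_0=\omega^{-1/\lambda}$.** At the other end, $\kappa=0$ means that $\{\eta=0\}$ and $\{\eta=1\}$ have mass at least $c_0$. This is the anchor set condition of Scott (2015), without any restriction on the shape of the sets. Tail conditions like Assumption 2 are familiar from bandits with infinitely many arms (Carpentier and Valko, 2015).

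Lower bounds require the class to be large enough. With $c_\lambda=(1-2^{-1/\lambda})/16$, ours assume
$$\alpha\lambda\le1,\qquad \gamma_0\le\tfrac12,\qquad c_0\le c_\lambda,\qquad \omega\ge8c_\lambda^{-\lambda},\qquad C_\alpha\ge4^\alpha. \tag{2}$$
The first condition corresponds to the usual restriction in the lower bound of Audibert and Tsybakov (2007). The others concern only constants, and they permit $c_0=\omega^{-1/\lambda}$. Our upper bounds do not need (2).

Counting distance evaluations is standard in nearest neighbour search (Krauthgamer and Lee, 2005). Lower bounds for search do not answer our question, because a learner need not find any particular neighbour. Pairwise queries have also been studied for clustering (Mazumdar and Saha, 2017) and for finding the mode of a discrete distribution (Shah et al., 2020). Singhal et al. (2020) use bandit methods to find the kNN mode of a fixed data set from noisy distances. Those works identify a partition or a point. Here the target is the extreme value of a population regression function.

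### 3.2 Notation and tools

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on the parameters of the class and on $r$.

Given $\epsilon\in(0,1/2]$, a *batch* is a group of $\lceil\epsilon^{-1/\lambda}\rceil$ sample points. Batches are disjoint and fixed in advance. Let $Z_t(x)$ be the observed label of the point nearest to $x$ in batch $t$, with ties broken by index. These variables are i.i.d. in $t$, with a mean that we denote by $g(x)$. Averaging them is a form of bagging (Biau et al., 2010).

**Lemma 3.1.** *Suppose Assumption 3 holds. Then $|g(x)-f(x)|\le C\epsilon$ for all $x$. If the range assumption also holds, then so does Assumption 2, with $\kappa=1/\lambda$ and $c_0=\omega^{-1/\lambda}$.*

*Proof.* Fix $x$ and put $U(y)=\mu(B_{\rho(x,y)}(x))$. For $u\in(0,1)$, take the smallest closed ball about $x$ with mass at least $u$. The open ball of the same radius has mass at most $u$. Hence $\mu(U\le u)\ge u$.

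The nearest point $X'$ in a batch therefore satisfies $\mathbb P[U(X')>u]\le\exp(-u\epsilon^{-1/\lambda})$. It follows that
$$|g(x)-f(x)|\le\omega\,\mathbb E\,U(X')^\lambda\le\omega\,\Gamma(1+\lambda)\,\epsilon .$$

The range assumption forces $\omega\ge1$. Given $0<\zeta<t\le1$, choose $x$ with $\eta(x)\ge1-\zeta$ and let $u=((t-\zeta)/\omega)^{1/\lambda}$. Then $\eta\ge1-t$ on $\{U\le u\}$, a set of mass at least $u$. Let $\zeta\to0$, and argue symmetrically for the infimum. ∎

The next lemma reduces classification to estimating the noise probabilities.

**Lemma 3.2.** *Suppose Assumptions 1, 3 and 4 hold, and $\|\hat p_y-p_y\|_{\alpha+2}\le C\epsilon$ for $y=0,1$. Let $\hat f(x)$ be the average of $Z_t(x)$ over $\lceil\epsilon^{-2}\rceil$ batches, and let $\hat\theta=(1+\hat p_0-\hat p_1)/2$. Then $\hat\phi=\mathbf 1\{\hat f\ge\hat\theta\}$ satisfies $\mathbb E\,\mathcal E(\hat\phi)\le C'\epsilon^{1+\alpha}$.*

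*Proof.* Lemma 3.1 and Hoeffding's inequality give $\|\hat f(x)-f(x)\|_{\alpha+2}\le C\epsilon$. By (1), the event $\hat\phi(x)\ne\phi_*(x)$ implies
$$|\hat f(x)-f(x)|+|\hat\theta-\theta|\ge\gamma_0|\eta(x)-1/2|.$$
When $|\eta(x)-1/2|\ge2^j\epsilon$, Markov's inequality bounds its probability by $C2^{-j(\alpha+2)}$. Splitting the integral into dyadic margins and using Assumption 4,
$$\mathbb E\,\mathcal E(\hat\phi)\le2C_\alpha\epsilon^{1+\alpha}+C\sum_{j\ge0}(2^{j+1}\epsilon)^{1+\alpha}2^{-j(\alpha+2)}\le C'\epsilon^{1+\alpha}.\qquad∎$$

In particular, if $p_0$ and $p_1$ are known, the rate $n^{-\lambda(1+\alpha)/(2\lambda+1)}$ is attained without requesting any distance between sample points.

We also use a standard maximal inequality. Let $V(t)$ be the partial sums of i.i.d. variables in $[0,1]$ with mean $g$. For $u,w>0$ and either choice of sign,
$$\mathbb P\big[\exists t:\ \pm(V(t)-tg)\ge w+ut\big]\le e^{-8uw}. \tag{3}$$
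Indeed, $\exp\{\pm8u(V(t)-tg)-8u^2t\}$ is a supermartingale by Hoeffding's lemma, and Ville's inequality applies.

## 4. Results

We first construct the estimator. We then bound the information carried by distance requests, build the hard distributions, and combine the pieces.

### 4.1 Maximum estimation on a budget

Our target is $M=\sup f=1-p_1$. Applying the same method to the labels $1-\tilde Y_i$ estimates $1-p_0$.

We treat a few sample points as the arms of a bandit. As in the minimax policies of Audibert and Bubeck (2009), the exploration bonus is too small to hold for all arms at once. The arms share the same batches, which saves data but makes their rewards dependent.

**Algorithm 1 (Maximum estimation at accuracy $\epsilon$).**

1. Set $J=\lceil\epsilon^{-\kappa}\rceil$, $K=\lceil\epsilon^{-2}\log(eJ)\rceil$ and $Q=\lceil J\epsilon^{-2}\rceil$. Use $X_1,\dots,X_J$ as centres, and form $K$ batches from other sample points. Write $V_j(t)=\sum_{i\le t}Z_i(X_j)$, and set $n_1=\dots=n_J=0$.
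2. Select a $j$ maximising the index $(V_j(n_j)+1/\epsilon)/n_j$, which is infinite if $n_j=0$. Increase $n_j$ by one, and compute $Z_{n_j}(X_j)$ by scanning that batch.
3. If $n_j=K$, return $\hat M=V_j(K)/K$. Otherwise, if $\sum_in_i=Q$, return $\hat M=\sum_iV_i(n_i)/Q$. Otherwise go to Step 2.

**Theorem 4.1 (Maximum estimation bound).** *Suppose Assumptions 1–3 hold with $0<\kappa\le1/\lambda$. Algorithm 1 uses at most $C\epsilon^{-2-1/\lambda}\log(e/\epsilon)$ sample points and $C\epsilon^{-2-1/\lambda-\kappa}$ distance evaluations. For every $r\ge1$ it satisfies $\|\hat M-M\|_r\le C\epsilon$.*

*Proof.* The algorithm uses $J$ centres and $K$ batches, and it makes at most $Q$ scans. This gives the two counts.

Put $g_j=g(X_j)$ and $g_*=\max_jg_j$. By (1) and Assumption 2,
$$\mathbb P\Big[M-\max_{j\le J}f(X_j)>t\Big]\le\exp\{-c_0(t/\epsilon)^\kappa\}.$$
Together with Lemma 3.1, this gives $\|g_*-M\|_r\le C\epsilon$. We now condition on the centres and compare $\hat M$ with $g_*$.

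Choose $j_*$ with $g_{j_*}=g_*$, and let
$$\Delta=\max_{1\le t\le K}\Big(g_*-\frac{V_{j_*}(t)+1/\epsilon}{t}\Big)_+ .$$
By (3), $\mathbb P[\Delta>u]\le e^{-8u/\epsilon}$. Every selected centre has index at least $g_*-\Delta$. Considering the last selection of each centre, we find that at termination
$$V_j(n_j)\ge n_j(g_*-\Delta)-1/\epsilon-1\quad\text{for all }j.$$
(This is trivial if $n_j\le1$.) Both $1/K$ and $J/Q$ are at most $\epsilon^2$. So under either stopping rule,
$$\hat M\ge g_*-\Delta-2\epsilon .$$

For the other direction, let $W_j=\max_{0\le t\le K}\{V_j(t)-t(g_j+\epsilon)\}\ge0$. Under either stopping rule,
$$\hat M\le g_*+\epsilon+\frac{\max_jW_j}{K}+\frac{\sum_jW_j}{Q}.$$
By (3), $\mathbb P[W_j>w]\le e^{-8\epsilon w}$. A union bound gives $\|\max_jW_j\|_r\le C\log(eJ)/\epsilon$, and Minkowski's inequality gives $\|\sum_jW_j\|_r\le CJ/\epsilon$. Neither step requires independence between centres. Hence $\|\hat M-g_*\|_r\le C\epsilon$. ∎

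### 4.2 The information in equality questions

Consider finitely many items $u$ with independent colours $\xi_u\in[m]=\{1,\dots,m\}$, where $m\ge40$. Under $P$ the colours are uniform. Under $P'$ the colour of $u$ has a law $q_u$ with
$$|mq_u(a)-1|\le\delta\,\mathbf 1\{a\in S\},$$
where $\delta\le1/2$ and $S\subseteq[m]$ has $s$ elements. An algorithm asks questions of the form "$\xi_u=\xi_{u'}$?" or "$\xi_u=a$?".

Put $\tau_a=\mathbf 1\{a\in S\}+s/m$. Then $\sum_a\tau_a=2s$ and $\tau_a^2\le2\tau_a$. Let $D=\lfloor m/20\rfloor$.

The first lemma controls the effect of negative answers. Its proof is a colour-by-colour version of the comparison method of Dobrushin (1970). Jerrum (1995) used a related coupling for graph colourings.

**Lemma 4.1.** *Impose constraints of the forms $\xi_u\ne\xi_{u'}$ (with $u\neq u'$) and $\xi_u\ne a$, so that each item occurs in at most $D$ of them. Let $\pi$ and $\pi'$ be $P$ and $P'$ conditioned on these constraints. If $\xi_u\ne a$ is not a constraint, then $\pi(\xi_u=a)$ and $\pi'(\xi_u=a)$ both lie in $[1/(4m),4/m]$, and*
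$$|\pi(\xi_u=a)-\pi'(\xi_u=a)|\le18\,\delta\tau_a/m .$$

*Proof.* Given the colours of all other items, at most $D$ colours are blocked for $u$. The conditional law of $\xi_u$ is $w(\cdot)/W$. Here $w(a)$ is the original probability of $a$ if $a$ is not blocked and zero otherwise, and $W=\sum_aw(a)$. Under either measure $w(a)\le2/m$ and $1/2\le W\le1$, which gives the upper bound $4/m$.

It follows that $a$ is blocked by another item with probability at most $4D/m\le1/5$. An unblocked colour has weight at least $1/(2m)$. This gives the lower bound.

Now consider the following operation on couplings $(\xi,\xi')$ of $\pi$ and $\pi'$. Pick an item $u$ uniformly, and resample $(\xi_u,\xi'_u)$ from a maximal coupling of its two conditional laws. This is an affine map of the compact convex set of couplings into itself, so it has a fixed point.

At that fixed point, let $d_{u,a}$ be the probability that exactly one of $\xi_u,\xi'_u$ equals $a$, and put $d_a=\max_ud_{u,a}$. Use primes for the weights under $\pi'$. Invariance and maximality give
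$$d_{u,a}=\mathbb E\Big|\frac{w(a)}W-\frac{w'(a)}{W'}\Big|\le2\,\mathbb E|w(a)-w'(a)|+\frac8m\sum_b\mathbb E|w(b)-w'(b)| .$$
The colour $a$ is blocked in exactly one of the two configurations with probability at most $Dd_a$. Hence
$$\mathbb E|w(a)-w'(a)|\le e_a:=\frac\delta m\mathbf 1\{a\in S\}+\frac{d_a}{20},\qquad\text{and so}\qquad d_a\le2e_a+\frac8m\sum_be_b .$$
Summing over $a$ gives $\sum_ad_a\le10\sum_ae_a$. By the definition of $e_a$, this implies $\sum_ae_a\le2\delta s/m$. Substituting back,
$$\tfrac9{10}\,d_a\le\frac{2\delta}m\mathbf 1\{a\in S\}+\frac{16\delta s}{m^2}.$$
Thus $d_a\le18\delta\tau_a/m$, and $d_a$ bounds the difference between the marginals. ∎

**Lemma 4.2.** *For any algorithm asking at most $T$ questions, there is an extended transcript, defined without reference to $S$ or $P'$, with the following properties. It determines all the answers. It also determines counts $N_a\ge0$ with $\sum_aN_a\le T$. The Kullback–Leibler divergence between its laws under $P$ and $P'$ satisfies*
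$$\mathrm{KL}\le C\delta^2\Big(\frac{Ts}{m^2}+\frac1m\sum_{a\in S}\mathbb E_PN_a\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Include the algorithm's random seed in the transcript. Call an item *hidden* until its colour has been disclosed. We give the algorithm two kinds of extra information.

- A positive answer also discloses the colour of the items involved.
- Once a hidden item has been involved in $D$ negative answers, its colour is disclosed in a separate step, before the next question.

There are at most $2T/D\le80T/m$ separate disclosures. When a colour is disclosed, we substitute it into all constraints and later questions involving that item. We skip questions that involve no hidden item, compare an item with itself, or repeat a constraint. Let $N_a$ count the remaining questions that, when asked, have the form "$\xi_u=a$?".

Before each step, the two conditional laws of the hidden colours have the form treated in Lemma 4.1. We bound the conditional KL divergence of each kind of step by its $\chi^2$ divergence.

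*A separate disclosure.* The divergence is at most $\sum_a4m(18\delta\tau_a/m)^2\le C\delta^2s/m$.

*A question "$\xi_u=a$?".* The two outcomes have probabilities at least $1/(4m)$ and $1/2$. So the divergence is at most $C\delta^2\tau_a/m$.

*A question "$\xi_u=\xi_{u'}$?" about two hidden items.* The outcome "yes, with colour $a$" has probability
$$\pi(\xi_u=a)\,\pi(\xi_{u'}=a\mid\xi_u=a).$$
If a constraint excludes $a$ for either item, this vanishes under both laws. Otherwise Lemma 4.1 applies to both factors, since $\xi_u\ne\xi_{u'}$ is not a constraint. The probability then lies in $[1/(16m^2),16/m^2]$ under both laws, and the two values differ by at most $144\delta\tau_a/m^2$. The outcome "no" has probability at least $1-16/m\ge1/2$, and its two probabilities differ by at most $288\delta s/m^2$. The divergence is therefore at most $C\delta^2s/m^2$.

The chain rule for KL divergence now gives the result. ∎

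### 4.3 Hiding the maximum

Our hard space has two parts, each of mass $1/2$. The *plateau* hides the maximum of $f$. The *ladder* contains a point whose Bayes label depends on that maximum.

Take $A\ge1$, $R\ge2$ and $h=2^{-H}$, where $H$ is an integer and $Ah\le1/16$. Set $m=\lfloor(Ah)^{-1/\lambda}\rfloor$ and $h_j=2^jh$.

- The **plateau** is $[m]$. Distinct points are at distance $1$, and each point has mass $1/(2m)$. For a vector $v\in[-Ah,h]^m$ we set $f(a)=3/4+v_a$.
- The **ladder** is $\{z_0,\dots,z_H\}$, with $\rho(z_i,z_j)=R^{\max(i,j)}$ for $i\ne j$. Its masses are $\mu(z_0)=h^\alpha/4$ and $\mu(z_j)=c_\lambda h_j^{1/\lambda}$ for $0<j<H$, with the remainder at $z_H$. We set $f(z_0)=1/2+h/4$ and $f(z_j)=1/2-h_j/4$ for $j\ge1$.

Points in different parts are at a common distance $\Lambda$, larger than all other distances. With $v_*=\max_av_a$, we take $p_0=1/4$ and $p_1=1/4-v_*$, and we define $\eta$ by (1).

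Call $v$ *admissible* if $v_*\in\{0,h\}$, at least $m/4$ coordinates are nonnegative, and at least $(2h)^\kappa m/4$ coordinates equal $v_*$.

**Lemma 4.3.** *Under (2), every admissible $v$ defines a member of $\mathcal P_\kappa$.*

The verification is in Appendix A.

Since $\theta=(1+v_*)/2$, the Bayes label of $z_0$ is $1$ when $v_*=0$ and $0$ when $v_*=h$. An error at $z_0$ costs at least $h^{1+\alpha}/8$ in excess risk.

Suppose we have two priors on admissible vectors, one with $v_*=0$ and one with $v_*=h$. Suppose also that the corresponding laws of the learner's observations, at the test point $z_0$, are within total variation distance $1/2$. Every test between them has average error at least $1/4$. This gives the first bound below, and the same argument for an estimator gives the second:
$$\sup_{\mathcal P_\kappa}\mathbb E\,\mathcal E(\hat\phi)\ge h^{1+\alpha}/32,\qquad\sup_{\mathcal P_\kappa}\mathbb E|\hat p_1-p_1|\ge h/8. \tag{4}$$

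**Theorem 4.2 (Lower bound from the budget).** *Assume (2) and $0\le\kappa\le1/\lambda$. For every $n$, every $T$-learner and every $T$-estimator, (4) holds with some $h\ge c\,T^{-\lambda/(2\lambda+1+\kappa\lambda)}$.*

*Proof.* Take $A=1$ and $h$ small enough that $m\ge40$. Put $s=2\lceil(2h)^\kappa m/4\rceil\le m$. Since $h^\kappa m\ge h^{1/\lambda}m\ge1/2$, we have $s\le Ch^\kappa m$.

Let $S\subseteq[m]$ be a set of size $s$, to be chosen below. We compare $v=0$ with a vector $v'$ that equals $h$ on half of $S$, equals $-h$ on the other half, and vanishes elsewhere. Both vectors are admissible.

Tell the learner, for free, all the labels, which sample points lie on the ladder, and where on the ladder they lie. Because $\sum_av'_a=0$, this information has the same law under $v$ and $v'$. It determines every distance involving a ladder point, including all distances from $z_0$.

Given this information, the positions of the remaining sample points are independent colours in $[m]$. They are uniform under $v$. Under $v'$, colour $a$ has probability $(1+4v'_a/3)/m$ for a point labelled $1$, and $(1-4v'_a)/m$ for a point labelled $0$. A distance request between two such points is an equality question. So Lemma 4.2 applies with $\delta=4h$.

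Average its bound over the free information. The expectations $\mathbb EN_a$ under $v=0$ do not depend on $S$, so we may let $S$ consist of the $s$ colours for which they are smallest. Then $\sum_{a\in S}\mathbb EN_a\le Ts/m$, and
$$\mathrm{KL}\le Ch^2\,Ts/m^2\le C\,T\,h^{2+\kappa+1/\lambda}.$$
Choose a dyadic $h\asymp T^{-\lambda/(2\lambda+1+\kappa\lambda)}$, with a small enough constant that this is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$, and (4) follows. ∎

The proof is unchanged if the learner knows $(\mathcal X,\rho,\mu)$ and may also spend its budget on distances from sample points to named points of $\mathcal X$.

The second lower bound holds even when the whole sample is visible.

**Theorem 4.3 (Lower bound from the sample size).** *Assume (2) and $0<\kappa\le1/\lambda$. For every learner and every estimator, (4) holds with some $h\ge c\,(\log n/n)^{\lambda/(2\lambda+1)}$.*

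The logarithm is classical for estimating a maximum that may lie in a single narrow bump (Lepski, 1993). For $\kappa<1/\lambda$, Assumption 2 excludes such a bump, and for small $\kappa$ almost a constant fraction of the plateau must be raised. We conceal the raised points by lowering others so that many moments agree. The proof is in Appendix B.

### 4.4 Main result: The trade-off between examples, distances and risk

Define the minimax risks
$$\mathcal R_\kappa(n,T)=\inf_{T\text{-learners}}\ \sup_{\mathcal P_\kappa}\ \mathbb E\,\mathcal E(\hat\phi),\qquad\mathcal N_\kappa(n,T)=\inf_{T\text{-estimators}}\ \sup_{\mathcal P_\kappa}\ \mathbb E\big[|\hat p_0-p_0|+|\hat p_1-p_1|\big].$$

**Theorem 4.4.** *Assume (2) and $0<\kappa\le1/\lambda$, and put*
$$\psi=\max\Big\{\Big(\frac{\log n}n\Big)^{\frac\lambda{2\lambda+1}},\ T^{-\frac\lambda{2\lambda+1+\kappa\lambda}}\Big\}.$$
*Then, uniformly over $n\ge2$ and $T\ge1$,*
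$$\mathcal R_\kappa(n,T)\asymp\psi^{1+\alpha},\qquad\mathcal N_\kappa(n,T)\asymp\psi .$$

*Proof.* The lower bounds are Theorems 4.2 and 4.3.

For the upper bounds, take $\epsilon=C_1\psi$ with $C_1\ge1$ large. If $\epsilon>1/2$, any fixed output suffices. Otherwise $\epsilon\ge1/n$, so $\log(e/\epsilon)\le3\log n$. By Theorem 4.1, for large enough $C_1$ we can run Algorithm 1 on both $\tilde Y$ and $1-\tilde Y$ using at most $n$ points and $T$ evaluations. The resulting estimates satisfy $\|\hat p_y-p_y\|_{\alpha+2}\le C\epsilon$. Lemma 3.2, with the same batches, completes the proof. ∎

**Corollary 4.1.** *Consider the class of Reeve and Kabán (2019a), with parameters satisfying (2). The excess risk $O\big((\log n/n)^{\lambda(1+\alpha)/(2\lambda+1)}\big)$ is attainable with $T_n$ evaluations if and only if*
$$T_n=\Omega\Big((n/\log n)^{1+\frac1{2\lambda+1}}\Big).$$
*No budget gives a smaller order of risk. With $T_n\asymp n$, the minimax excess risk is of order $n^{-\lambda(1+\alpha)/(2\lambda+2)}$.*

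*Proof.* Set $\kappa=1/\lambda$ in Theorem 4.4. ∎

For example, when $\lambda=\alpha=1$, the risk $(\log n/n)^{2/3}$ costs order $(n/\log n)^{4/3}$ evaluations, and a linear budget gives only $n^{-1/2}$. As $\lambda\to0$, the exponent of the necessary budget tends to $2$, that of the all-pairs computation.

## 5. Discussion: When can the extra cost be avoided?

One might try to avoid the cost by strengthening identifiability, or by restricting the geometry. The first approach succeeds when the anchor sets have a fixed positive mass.

**Theorem 5.1.** *We have $\mathcal R_0(n,T)\le C\min\{n,T\}^{-\lambda(1+\alpha)/(2\lambda+1)}$.*

The proof is in Appendix C. So at $\kappa=0$, a linear budget gives the clean-label rate without any logarithm. By Theorem 4.4, both the linear budget and the absence of a logarithm are lost for every $\kappa>0$.

The second approach looks promising, because our plateau has $m$ equidistant points and hence large doubling dimension. When the doubling dimension is bounded, approximate nearest neighbour search yields efficient Lipschitz classifiers (Gottlieb et al., 2014).

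On the real line there is indeed no superlinear cost. The distances to two distinct sample points determine the whole sample up to isometry. So $2n$ evaluations suffice to simulate any learner, and hence to attain the rate $(\log n/n)^{\lambda(1+\alpha)/(2\lambda+1)}$. However, an arbitrarily small distortion destroys this conclusion.

**Theorem 5.2.** *Assume (2), $\lambda\le1$ and $0\le\kappa\le1/\lambda$, and let $\zeta>0$. For every $n$ and every $T$-learner, there is a member of $\mathcal P_\kappa$ for which*
$$\mathbb E\,\mathcal E(\hat\phi)\ge c\,T^{-\frac{\lambda(1+\alpha)}{2\lambda+1+\kappa\lambda}},$$
*and whose metric space is finite and embeds in $\mathbb R$ with bi-Lipschitz distortion at most $1+\zeta$. The constant $c$ does not depend on $\zeta$.*

The example is constructed in Appendix D. Measure-smoothness depends only on the order of the distances from each point, and small perturbations of large distances can change that order completely. The same device is well known to make exact nearest neighbour search hard in doubling spaces. Here it must work for almost all pairs of an i.i.d. sample while preserving smoothness. The resulting spaces have a very large ratio of diameter to minimum distance.

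## 6. Conclusions

Under measure-smoothness, not knowing the noise probabilities costs only a logarithmic factor in examples, but a polynomial factor in distance evaluations. We determined the joint trade-off up to constants. The guarantee of Robust kNN can be obtained with order $(n/\log n)^{1+1/(2\lambda+1)}$ evaluations and no fewer. The exponent is governed by the mass of near-anchor points, and for $\lambda\le1$ a bound on the doubling dimension does not improve it.

The budget lower bounds concern methods that access features through distances. They do not apply to methods that exploit coordinates. Our algorithms also use the values of $\lambda$ and $\kappa$, and we have not determined the cost of adapting to them.

## A. Proof of Lemma 4.3

We have $\gamma=1/2+v_*\in[1/2,9/16]$, so Assumption 1 holds. The function $f$ takes values in $[p_0,1-p_1]$, so $\eta$ takes values in $[0,1]$. Differences of $\eta$ are at most twice those of $f$.

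Summing a geometric series gives $\sum_{0<j<H}\mu(z_j)\le1/16$, and hence $\mu(z_H)\ge3/16$. Since $\alpha\le1/\lambda$, every ladder point satisfies $\mu(z_j)\ge c_\lambda h_j^{1/\lambda}$.

*Anchor mass.* We have $\eta(z_H)=0$. Admissibility gives $\mu(\eta=1)\ge(2h)^\kappa/8$ and $\mu(\eta\ge1-2h)\ge1/8$. The first bound covers $t\le2h$ and the second covers $t>2h$, because $c_0\le1/16$.

*Smoothness.* Let $x\ne y$ and $B=B_{\rho(x,y)}(x)$.

- If $x$ and $y$ lie in different parts, then $\mu(B)=1/2$ and $\omega\mu(B)^\lambda\ge1$.
- If both lie on the plateau, then $|\eta(x)-\eta(y)|\le4Ah$, while $\omega\mu(B)^\lambda=\omega(2m)^{-\lambda}\ge8Ah$.
- If $\{x,y\}=\{z_i,z_j\}$ with $i<j$, then $|\eta(x)-\eta(y)|\le h_j$. The ball contains $z_{j-1}$ or $z_j$, so $\omega\mu(B)^\lambda\ge8h_{j-1}=4h_j$.

*Margin.* On the plateau, $f-\theta\ge1/4-Ah-h/2\ge5/32$, so $\eta-1/2>1/4$. On the ladder, $|\eta(z_j)-1/2|\ge h_j/4$. For $t\le1/4$, the set $\{|\eta-1/2|<t\}$ is therefore contained in $\{z_j:h_j<4t\}$. This set excludes $z_H$, and its mass is at most
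$$(4t)^\alpha/4+(4t)^{1/\lambda}/16\le C_\alpha t^\alpha .$$
For $t>1/4$ we have $C_\alpha t^\alpha\ge1$. ∎

## B. Proof of Theorem 4.3

We use priors with matching moments (Lepski et al., 1999), obtained by Chebyshev extrapolation in the spirit of Wu and Yang (2019). Take $A=(12/(\kappa\lambda))^2$ and $h$ small, and let $k=\lceil\log_2m\rceil\le3\log m$.

*The priors.* By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $k$ satisfies
$$|q(h)|\le\cosh\big(k\operatorname{arcosh}(1+2/A)\big)\sup_{[-Ah,0]}|q|\le e^{2k/\sqrt A}\sup_{[-Ah,0]}|q| .$$
Moreover $e^{2k/\sqrt A}\le m^{\kappa\lambda/2}\le h^{-\kappa/2}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[-Ah,0]$, of total variation at most $h^{-\kappa/2}$, with $\int q\,d\sigma=q(h)$ for all such $q$.

Let $b$ be the mass of $\sigma_+$. Taking $q=1$ shows that $\sigma_-$ has mass $b-1$. With $\delta_t$ denoting a point mass, define the probability measures
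$$G=\frac{\delta_0}2+\frac{\sigma_+}{2b},\qquad G'=\frac{\delta_0}2+\frac{\sigma_-+\delta_h}{2b}.$$
Their first $k$ moments agree, and $G'(\{h\})\ge h^{\kappa/2}/2$.

Draw the coordinates of $v$ independently from $G$ or from $G'$. In both cases, each coordinate is zero with probability at least $1/2$. Under $G'$, the number of coordinates equal to $h$ is binomial with mean at least $mh^{\kappa/2}/2$. As $h\to0$, this mean tends to infinity, and so does its ratio to $(2h)^\kappa m$. By Chebyshev's inequality, with probability $1-o(1)$ the vector $v$ is admissible, with $v_*=0$ under $G$ and $v_*=h$ under $G'$.

*The distance between the mixtures.* Condition on $X_1,\dots,X_n$. Labels at different points of $\mathcal X$ are then independent, and labels on the ladder have the same law under both priors.

Suppose the plateau point $a$ occurs $n_a$ times. Given $v_a$, its labels have density $\prod_{i\le n_a}(1+v_aU_i)$ relative to independent Bernoulli$(3/4)$ labels, where $U_i=\frac{16}3(\tilde Y_i-\frac34)$. Under this reference law the $U_i$ are independent and centred, with variance $16/3$.

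Expand the product and integrate it against $G-G'$. The terms of degree at most $k$ vanish, and each coefficient of degree $j$ is at most $2(Ah)^j$ in absolute value. By Cauchy–Schwarz and orthogonality, the total variation distance $\mathrm{TV}_a$ between the two laws of these labels satisfies
$$\mathrm{TV}_a^2\le\sum_{j>k}\binom{n_a}j\Big(\frac{16A^2h^2}3\Big)^j .$$
Since $n_a$ is binomial with parameters $n$ and $1/(2m)$, we have $\mathbb E\binom{n_a}j\le(en/(2mj))^j$. If
$$nA^2h^2\le mk/128, \tag{5}$$
it follows that $\mathbb E\,\mathrm{TV}_a^2\le\sum_{j>k}16^{-j}\le16^{-k}$. Summing over $a$, the two laws of the whole sample are within total variation distance $m4^{-k}\le1/m$.

Now condition each prior on admissibility and on the stated value of $v_*$. This changes the distance by $o(1)$, so the distance is at most $1/2$ once $h$ is below a constant.

Finally, $mk\ge ch^{-1/\lambda}\log(1/h)$ for small $h$. Hence (5) holds for a dyadic $h\asymp(\log n/n)^{\lambda/(2\lambda+1)}$ with a small enough constant, and (4) follows. ∎

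## C. Proof of Theorem 5.1

When $\kappa=0$ we have $\mu(f=M)\ge c_0$. Take $J=\lceil1/\epsilon\rceil$ centres and put $k_j=\lceil(j\epsilon)^{-2}\rceil$. In the notation of Algorithm 1, define
$$\hat M=\max_{j\le J}\Big(\frac{V_j(k_j)}{k_j}-j^2\epsilon\Big)_+ .$$
Since $\sum_jk_j\le C\epsilon^{-2}$, this uses at most $C\epsilon^{-2-1/\lambda}$ points and evaluations.

As $g\le M$, Hoeffding's inequality gives, for $u>0$,
$$\mathbb P[\hat M>M+u\epsilon]\le\sum_{j\ge1}e^{-2(j^2+u)^2/j^2}\le e^{-4u}.$$

For the other direction, let $j_*$ be the first index with $f(X_{j_*})=M$. Then $\mathbb P[j_*>j]\le(1-c_0)^j$ for $j\le J$. Given the centres, if $j_*\le J$, then Lemma 3.1 and Hoeffding's inequality bound the $L^r$ norm of $(M-\hat M)_+$ by $Cj_*^2\epsilon$. The remaining event has probability at most $e^{-c_0/\epsilon}$, and the error on it is at most $1$. Thus $\|\hat M-M\|_r\le C\epsilon$ for every $r\ge1$.

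Estimate $1-p_0$ in the same way, and apply Lemma 3.2 with $\epsilon=C_1\min\{n,T\}^{-\lambda/(2\lambda+1)}$ for a large constant $C_1$. The case $\epsilon>1/2$ is trivial. ∎

## D. Proof of Theorem 5.2

Keep the ladder, the value $A=1$, and the form of $s$, $v$ and $v'$ from the proof of Theorem 4.2. We replace the plateau.

*The space.* Let $L=4n^2$. The new plateau is $[L]\times[m]$, with mass $1/2$ spread uniformly. We call $i$ the *tier* and $a$ the *colour* of the point $(i,a)$. Given permutations $\sigma_1,\dots,\sigma_L$ of $[m]$, its *level* is $\ell(i,a)=(i-1)m+\sigma_i(a)$. For distinct $x=(i,a)$ and $y=(i',a')$, set
$$\rho(x,y)=R^{\max\{\ell(x),\ell(y)\}}+\begin{cases}|i-i'|/L&\text{if }a=a',\\1&\text{if }a\ne a'.\end{cases}$$
This is a sum of two metrics. As before, the two parts are at a distance $\Lambda$ larger than all other distances.

Map each plateau point $x$ to $R^{\ell(x)}$, and each $z_j$ to $-\Lambda-R^j$. Within either part, distances are multiplied by a factor in $[\frac{R-1}{R+1},1]$. Between the parts, the factor tends to $1$ as $\Lambda\to\infty$. So the distortion is at most $1+\zeta$ if we take first $R$ and then $\Lambda$ large enough.

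*The distributions.* Put $\beta_i=\min\{1,2(i-1)/L\}$ and $f(i,a)=3/4+\beta_iv_a$, and likewise for $v'$. The values of $p_0$ and $p_1$ are unchanged, as is the verification of the margin condition. Half of the tiers have $\beta_i=1$. Hence $\mu(\eta=1)\ge(2h)^\kappa/16$ and $\mu(\eta\ge1-2h)\ge1/8$, so Assumption 2 holds.

Smoothness needs to be checked only for two plateau points $x=(i,a)$ and $y=(i',a')$. Let $B=B_{\rho(x,y)}(x)$.

- If $\ell(y)>\ell(x)$, then $i\le i'$ and $B$ contains every tier below $i'$. Put $u=(i'-1)/L$.
- If $\ell(y)<\ell(x)$ and $a'=a$, then $B$ contains $(j,a)$ for $i'<j\le i$. Put $u=(i-i')/L$.
- If $\ell(y)<\ell(x)$ and $a'\ne a$, then $i'\le i$ and $B$ contains $(j,a)$ for all $j\le i$. Put $u=i/L$.

In every case $u\le1$, $\mu(B)\ge u/(2m)$ and $|f(x)-f(y)|\le4hu$. Since $\lambda\le1$ and $m\le h^{-1/\lambda}$,
$$|\eta(x)-\eta(y)|\le8hu^\lambda\le\omega\,(u/(2m))^\lambda\le\omega\,\mu(B)^\lambda .$$
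Both distributions therefore belong to $\mathcal P_\kappa$, for every choice of the permutations.

*The lower bound.* Draw the permutations independently and uniformly. Let $E$ be the event that the sample points on the plateau occupy distinct tiers. It has the same probability under both hypotheses, and this probability is at least $1-n^2/(2L)=7/8$.

Condition on $E$. Disclose all labels, the positions of the sample points on the ladder, and the levels of those on the plateau. Each plateau sample point uses a different permutation. Given the tiers, the positions within tiers are thus independent and uniform, and they are independent of the colours and labels. The mean label in every tier is $3/4$ under both hypotheses. So the disclosed information has the same law under both.

Given this information, the colours are independent. They are uniform under $v$. Under $v'$, a point in tier $i$ has colour $a$ with probability $(1+4\beta_iv'_a/3)/m$ or $(1-4\beta_iv'_a)/m$, according as its label is $1$ or $0$. Since the levels are known, a distance request reveals only whether two colours are equal.

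We may now apply Lemma 4.2, choosing $S$ and $h$ as in the proof of Theorem 4.2. Conditionally on $E$, the two transcript laws are within total variation distance $1/4$. Unconditionally, they are within $1/4+1/8<1/2$. The testing argument leading to (4) gives an average excess risk of at least $h^{1+\alpha}/32$. Hence some choice of hypothesis and permutations has at least this risk. ∎
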